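# A Short Proof of Convergence for the Preconditioned Gauss-Seidel Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** For an H-matrix with unit diagonal and nonzero superdiagonal entries, Q. Liu found intervals $0\le\alpha_i<\alpha_i'$ on which the Gauss-Seidel splitting of $(I+S_\alpha)A$ is a convergent H-splitting. We give a short, self-contained proof of the whole theorem. A weighted row sum is bounded by a convex function of $\alpha_i$, so only the two ends of the interval need to be examined. The bound makes the iteration a contraction, and no theorem on M-matrices or splittings is needed. The same contraction lemma gives the known comparison theorem for M-matrices with unit diagonal and $\alpha_i\in[0,1]$.

**Key–Words:** H-matrix, M-matrix, Preconditioner, Gauss-Seidel method, Convexity, Weighted maximum norm

## 1 Introduction

M-matrices and H-matrices are standard settings for the convergence theory of stationary iterations. Consider a real system of order $n\ge2$,

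$$Ax=b,\qquad A=(a_{i,j})=I-L-U, \tag{1}$$

where $L$ is strictly lower triangular and $U$ is strictly upper triangular. A splitting $A=M-N$ defines the iteration $Mx^{k+1}=Nx^k+b$, which converges from every starting vector if the spectral radius $\rho(M^{-1}N)$ is less than 1. For the Gauss-Seidel method, the iteration matrix is $T=(I-L)^{-1}U$.

The method can often be accelerated by passing to a system $PAx=Pb$. In 1987, Milaszewicz [1] chose $P$ to clear the first column of $A$ below the diagonal. In 1991, Gunawardena, Jain and Snyder [2] cleared the superdiagonal instead. In 1997, Kohno et al. [3], working with diagonally dominant Z-matrices, added parameters and took $P=I+S_\alpha$ with

$$S_\alpha=\begin{bmatrix}0&-\alpha_1a_{1,2}&&\\&\ddots&\ddots&\\&&0&-\alpha_{n-1}a_{n-1,n}\\&&&0\end{bmatrix}.$$

The idea of bounding the parameters so that diagonal dominance survives goes back to the work of that group.

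The Gauss-Seidel splitting of $A_\alpha=(I+S_\alpha)A$ is

$$A_\alpha=M_\alpha-N_\alpha,\qquad M_\alpha=I-L-S_\alpha L,\qquad N_\alpha=U-S_\alpha+S_\alpha U. \tag{2}$$

Here $M_\alpha$ is lower triangular and $N_\alpha$ is strictly upper triangular. We write $T_\alpha=M_\alpha^{-1}N_\alpha$ when $M_\alpha$ is nonsingular.

For H-matrices, Sun [4] obtained convergence intervals that extend past 1 and depend on the inverse of the comparison matrix. Liu [5, Theorem 16] gave intervals in terms of any positive vector that makes $A$ strictly diagonally dominant; see also the closely related work of Liu, Chen and Cai [6]. The proof in [5] has four parts:

1. A separate lemma shows that $\alpha_i'>1$.
2. An entrywise estimate is worked out in the two cases $\alpha_i\le1$ and $\alpha_i>1$.
3. Fan's characterization of M-matrices [7] gives an H-splitting.
4. The H-splitting theorem of Frommer and Szyld [8] gives convergence.

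We keep the triangle inequality that underlies Liu's estimate, but apply it to the rows of $I-A_\alpha$ and regard the result as a convex function of the parameter. At $0$, the bound we need is the hypothesis on $A$. At $\alpha_i'$, it is the definition of $\alpha_i'$. This replaces parts 1 and 2 by a few lines with no cases. A bound on $I-A_\alpha$ also gives a contraction directly, so the theorems cited in parts 3 and 4 are not needed.

Section 2 fixes notation and proves the only lemma. Section 3 proves Liu's theorem. Section 4 derives the comparison theorem for M-matrices from the same lemma, and Section 5 notes other preconditioners to which the proof applies.

## 2 Preliminaries

Inequalities and absolute values of vectors and matrices are entrywise. We write $e_j$ for the $j$th unit vector and $e=(1,\dots,1)^T$. For $v>0$, put $\|x\|_v=\max_i|x_i|/v_i$ on $\mathbb C^n$, and use the same symbol for the induced matrix norm. Applying $X$ to an eigenvector shows that $\rho(X)\le\|X\|_v$.

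**Definition 1** *An M-matrix is a matrix $sI-G$ with $G\ge0$ and $\rho(G)<s$.*

**Definition 2** *The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{i,i}|$ and off-diagonal entries $-|a_{i,j}|$. If it is an M-matrix, then $A$ is an H-matrix.*

**Definition 3** ([8]) *An H-splitting is a splitting $M-N$ for which $\langle M\rangle-|N|$ is an M-matrix.*

The next lemma is the classical row-sum criterion in weighted form. Arguments of this kind go back to Collatz [9] and Sassenfeld [10]; see [11] for a recent treatment.

**Lemma 4** *If $v>0$ and $(|E|+|F|)v<v$, then $I-E$ is nonsingular and $\|(I-E)^{-1}F\|_v<1$.*

**Proof:** Choose $\theta\in[0,1)$ with $(|E|+|F|)v\le\theta v$. If $y=Ey+Fx$, then

$$\|y\|_v\le\theta\max(\|x\|_v,\|y\|_v).$$

Since $\theta<1$, this forces $\|y\|_v\le\theta\|x\|_v$. Taking $x=0$ shows that $I-E$ is nonsingular. Taking $x$ arbitrary then gives $\|(I-E)^{-1}F\|_v\le\theta$. □

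## 3 Convergence theorem for H-matrices

The following is [5, Theorem 16], together with [5, Lemma 15] and a norm bound.

**Theorem 5** *Suppose that the H-matrix $A$ has unit diagonal and $a_{i,i+1}\ne0$ for $i<n$. Take any $u>0$ with $\langle A\rangle u>0$, and set*

$$\alpha_i'=\frac{u_i-\sum_{j\ne i,i+1}|a_{i,j}|u_j+|a_{i,i+1}|u_{i+1}}{|a_{i,i+1}|\sum_{j=1}^n|a_{i+1,j}|u_j},\qquad i<n. \tag{3}$$

*Then $\alpha_i'>1$. If $0\le\alpha_i<\alpha_i'$ for all $i<n$, then (2) is an H-splitting and*

$$\rho(T_\alpha)\le\|T_\alpha\|_u<1.$$

**Proof:** Put $C=I-A_\alpha=(I-A)-S_\alpha A$. The hypothesis on $u$ says that $|I-A|u<u$. We claim that also

$$|C|u<u. \tag{4}$$

The last rows of $C$ and $I-A$ agree, so fix $i<n$ and write $a=a_{i,i+1}$. Let $g$ be row $i$ of $I-A$ with its entry in column $i+1$ replaced by zero, and let $h$ be row $i+1$ of $I-A$. Row $i$ of $C$ is then

$$g+(\alpha_i-1)\,a\,e_{i+1}^T-\alpha_i\,a\,h. \tag{5}$$

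With $p=|g|u$, $w=|a|u_{i+1}$ and $q=|a|\,|h|u$, the triangle inequality gives

$$(|C|u)_i\le\varphi(\alpha_i),\qquad\text{where}\quad\varphi(t)=p+|t-1|\,w+tq.$$

Rows $i$ and $i+1$ of the hypothesis give $p+w<u_i$ and $q<w$, so

$$\alpha_i'=\frac{u_i-p+w}{w+q}>\frac{2w}{2w}=1.$$

Hence

$$\varphi(0)=p+w<u_i,\qquad \varphi(\alpha_i')=p-w+\alpha_i'(w+q)=u_i.$$

As $\varphi$ is convex, $\varphi<u_i$ on $[0,\alpha_i')$. This proves (4).

The matrices $I-M_\alpha$ and $N_\alpha$ are the lower and the strictly upper triangular parts of $C$, so $|I-M_\alpha|+|N_\alpha|=|C|$. By (4) and Lemma 4, $M_\alpha$ is nonsingular and $\|T_\alpha\|_u<1$.

Finally, $K=\langle M_\alpha\rangle-|N_\alpha|$ has off-diagonal entries $-|c_{i,j}|$ and diagonal entries $|1-c_{i,i}|\ge1-|c_{i,i}|$, so $Ku>0$ by (4). For large $s$, the matrix $G=sI-K$ is nonnegative and satisfies $Gu<su$. Thus $\rho(G)\le\|G\|_u<s$, and $K$ is an M-matrix by Definition 1. □

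The remarks and the example below are not needed for the proof.

**Remark 6** Convexity also gives a rate. With $r=\langle A\rangle u$, we have $\varphi(0)=u_i-r_i$, and therefore $\varphi(\alpha_i)\le u_i-(1-\alpha_i/\alpha_i')r_i$. Under the assumptions of Theorem 5, the proof of Lemma 4 then yields

$$\|T_\alpha\|_u\le1-\min_{1\le i\le n}\Big(1-\frac{\alpha_i}{\alpha_i'}\Big)\frac{r_i}{u_i},$$

where $\alpha_n/\alpha_n'$ is read as $0$.

**Remark 7** The splitting remains a convergent H-splitting on the closed intervals $0\le\alpha_i\le\alpha_i'$. There the proof gives $|C|u\le u$. Equality in row $i$ requires $i<n$ and $\alpha_i=\alpha_i'$, and then $c_{i,i+1}=(\alpha_i'-1)a_{i,i+1}\ne0$ by (5). Put $v_j=u_j-\varepsilon^{n+1-j}$. For small $\varepsilon>0$ we have $v>0$, and each row with equality satisfies

$$(|C|v)_i\le u_i-|c_{i,i+1}|\,\varepsilon^{n-i}<v_i.$$

The other rows stay strict by continuity. So $|C|v<v$, and the last two paragraphs of the proof apply with $v$ in place of $u$.

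**Example 8** Take

$$A=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\qquad u=(1,\tau)^T,\qquad \tfrac12<\tau<2.$$

Then $\alpha_1'=(4+2\tau)/(1+2\tau)$, which increases to $5/2$ as $\tau$ decreases to $1/2$. For $\alpha_1\ne4$, the eigenvalues of $T_\alpha$ are $0$ and $(1-\alpha_1)/(4-\alpha_1)$, so $\rho(T_\alpha)<1$ exactly when $\alpha_1<5/2$. For this matrix, the intervals of Theorem 5 together contain every nonnegative parameter for which the method converges.

## 4 Convergence results for M-matrices

The next statement is [5, Theorem 28] without its irreducibility assumption. It is known in this generality: see [12, Theorem 3.2], whose proof uses Perron vectors and approximation by irreducible matrices. Lemma 4 makes both unnecessary. Identity (6) below is the matrix form of the eigenvector calculation in [2, 5].

**Theorem 9** *If $A$ is an M-matrix with unit diagonal and all $\alpha_i\in[0,1]$, then $M_\alpha$ is nonsingular and $\rho(T_\alpha)\le\rho(T)<1$.*

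**Proof:** The matrices $L$, $U$, $S_\alpha$ and $U-S_\alpha$ are nonnegative, hence so are $I-M_\alpha$ and $N_\alpha$. Also $(I-L)^{-1}=I+L+\dots+L^{n-1}\ge I$, so $T\ge0$.

Write $A=sI-G$ as in Definition 1. The vector $u=A^{-1}e=\sum_{k\ge0}s^{-k-1}G^ke$ is positive, and $(L+U)u=u-e<u$. Lemma 4 gives $\rho(T)<1$.

Now fix $\lambda$ with $\rho(T)<\lambda<1$, and put

$$W=\lambda(I-L)-U,\qquad v=W^{-1}e=\sum_{k\ge0}\lambda^{-k-1}T^k(I-L)^{-1}e>0.$$

Expanding (2) shows that

$$\lambda M_\alpha-N_\alpha=(I+S_\alpha)W+(1-\lambda)S_\alpha. \tag{6}$$

Thus $(\lambda M_\alpha-N_\alpha)v\ge e>0$, and so $\big((I-M_\alpha)+\lambda^{-1}N_\alpha\big)v<v$. By Lemma 4, $M_\alpha$ is nonsingular and $\rho(T_\alpha)<\lambda$. Let $\lambda$ decrease to $\rho(T)$. □

## 5 Other preconditioners

The proof of (4) does not depend on the chosen entry lying in column $i+1$. It therefore also covers the first-column preconditioners of [1, 13] and, more generally, preconditioners with one off-diagonal entry per row, a class studied for Z-matrices in [14].

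**Corollary 10** *Let $A$ have unit diagonal, and let $u>0$ satisfy $\langle A\rangle u>0$. For each $i$ in a set $J$ of rows, choose $k_i\ne i$ with $a_{i,k_i}\ne0$. Define $\alpha_i'$ by (3) with $k_i$ in place of $i+1$, and take $0\le\alpha_i<\alpha_i'$. Then*

$$P=I-\sum_{i\in J}\alpha_i\,a_{i,k_i}\,e_ie_{k_i}^T$$

*is nonsingular, and the Gauss-Seidel splitting of $PA$ is a convergent H-splitting.*

**Proof:** Put $C=I-PA$. Its rows outside $J$ are those of $I-A$. Its rows in $J$ have the form (5) with $k_i$ in place of $i+1$. The proof of Theorem 5 therefore applies with this substitution. Lemma 4 with $E=C$ and $F=0$ shows that $PA$, and hence $P$, is nonsingular. □

## 6 Conclusions

Liu's theorem reduces to one fact: for $0\le\alpha_i<\alpha_i'$, preconditioning preserves the inequality $|I-A|u<u$. Convexity establishes this from the two endpoint values. The H-splitting property then follows from its definition, and convergence follows from a maximum-norm estimate. The same argument gives an explicit contraction factor and, after a small change of weights, convergence at the endpoints $\alpha_i=\alpha_i'$. It does not identify the parameters that minimize $\rho(T_\alpha)$.
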